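# A short proof of strong posterior consistency in finite mixture models with unknown number of components

Claude

*Autonomous unpublished manuscript*

SUMMARY

Cheng and Sahu (2002) state that the posterior distribution of a finite mixture, with an unknown but bounded number of components, is strongly consistent whenever the components satisfy the two conditions of Barron *et al.* (1999). We give a short and self-contained proof. Multiplying out the mixture likelihood shows that, outside a set of exponentially small prior probability, it lies below a single function with a slowly growing integral. Consistency then follows from three expectations and the law of large numbers. No covering of the mixture model is constructed and no general consistency theorem is invoked.

Keywords: BAYESIAN CONSISTENCY, HELLINGER DISTANCE, LIKELIHOOD ENVELOPE, LOG-SUM INEQUALITY.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from a density of the form

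$$p(x)=\sum_{j=1}^{k}w_j f_{\theta_j}(x),\qquad w_j>0,\quad \sum_{j=1}^k w_j=1,\quad k\le K. \tag{1}$$

The family $f_\theta$ and the bound $K$ are known, and a prior is placed on $k$, the weights and the $\theta_j$. The question is whether the posterior concentrates, almost surely, in every Hellinger neighborhood of the true density.

Theorem 1 of Cheng and Sahu (2002) says that it does if the components satisfy the support and entropy conditions of Barron *et al.* (1999). Their proof transfers both conditions to the mixture model. For the first they pass to stronger regularity conditions of Wald type. For the second they discretize the weights, build brackets for the mixtures and adjust the entropy constants. The theorem of Barron *et al.* then gives the conclusion. One could finish instead with Ghosal *et al.* (1999), or with the method of Walker (2004); see Choi and Ramamoorthi (2008) for a concise account. Each of these routes divides the mixture model into small cells and needs a test or a likelihood bound for each cell.

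Other short arguments prove different statements. Miller (2023) uses Doob's theorem, which requires identifiability and leaves an exceptional null set of true parameters. Bariletto *et al.* (2025) upgrade weak consistency for kernels, such as the normal, whose mixtures cross one another a bounded number of times.

The proof below needs no cells, and it uses the support condition as stated, without Wald's conditions. It joins two existing ideas. The first, due to Walker and Hjort (2001), is to write the likelihood ratio as a product of two square roots and bound one of them by its maximum. Bariletto and Walker (2025, Theorem 1; 2026, Theorem 5) use this idea on subsets of the model, and theirs are the closest general arguments to ours. The second comes from universal coding, where a maximized likelihood is controlled through its integral (Shtarkov, 1987) and mixtures are handled by summing over component labels (Kontkanen *et al.*, 2005; Chambaz *et al.*, 2009). Our contribution is the observation that the second idea turns the entropy condition for *one component* directly into the bound required by the first. The passage from prior support to a lower bound on the posterior denominator, and the treatment of sets of small prior probability, are standard (Schwartz, 1965; Barron *et al.*, 1999). We prove all of these steps here.

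Section 2 gives the assumptions and Section 3 the theorem and its proof. Section 4 illustrates the assumptions with normal components.

## 2 Base Model and Assumptions

The *base model* is a family of densities $f_\theta(x)$, $\theta\in\Theta\subseteq\mathbb R^m$, jointly measurable in $(x,\theta)$, together with a prior density $\pi$ on $\Theta$. The Kullback-Leibler divergence $D$ and the Hellinger distance $d$ are given by

$$D(p,q)=\int p\log\frac pq,\qquad d(p,q)^2=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}.$$

An *upper $\delta$-bracketing* of $S\subseteq\Theta$ is a set of non-negative functions, each with integral at most $1+\delta$, such that every $f_\theta$ with $\theta\in S$ lies below one of them almost everywhere. Let $\mathcal H(S,\delta)$ be the logarithm of the least size of such a set.

**Assumption (A1) at $\phi\in\Theta$.** For every $\varepsilon>0$,
$$\pi\{\theta: D(f_\phi,f_\theta)<\varepsilon\}>0.$$

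**Assumption (A2).** For every $\varepsilon>0$ there are measurable sets $\Theta_n\subseteq\Theta$ and positive constants $c,c_1,c_2,\delta$, with $c<\varepsilon^2/2-\varepsilon\sqrt\delta$ and $\delta<\varepsilon^2/4$, such that for all large $n$

(i) $\pi(\Theta_n^c)\le c_1e^{-nc_2}$,

(ii) $\mathcal H(\Theta_n,\delta)\le nc$.

We use the inequalities on $c$ and $\delta$ only to know that both can be made arbitrarily small.

## 3 Mixtures of the Base Model

Let $\Pi$ be the following prior on the parameters of (1). The number of components is $k$ with probability $\rho_k>0$, for $k=1,\ldots,K$. Given $k$, the weight vector is uniform on the simplex and, independently of it, $\theta_1,\ldots,\theta_k$ are independent draws from $\pi$.

Cheng and Sahu order the $\theta_j$ by their first coordinates and multiply the prior density by $k!$. Ties have probability zero, and permuting the pairs $(w_j,\theta_j)$ changes neither $p$ nor $\Pi$. Their prior and $\Pi$ therefore give the same prior and posterior distributions for $p$, so we may ignore the ordering.

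Write the true density as

$$p_0=\sum_{j=1}^{k_0}v_jf_{\phi_j},\qquad v_j>0,\quad k_0\le K.$$

Expectations and almost sure statements refer to sampling from $p_0$. The posterior probability of a set $A$ is

$$\Pi(A\mid X_1,\ldots,X_n)=\frac{\int_A R_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n=\prod_{i=1}^n\frac{p(X_i)}{p_0(X_i)}. \tag{2}$$

Both integrals are almost surely finite, because $ER_n\le1$.

**Theorem 1**

*Suppose that (A1) holds at each of $\phi_1,\ldots,\phi_{k_0}$ and that (A2) holds. Then the posterior is strongly consistent: for every $\varepsilon>0$, the set $A_\varepsilon=\{d(p,p_0)>\varepsilon\}$ satisfies*

$$\Pi(A_\varepsilon\mid X_1,\ldots,X_n)\to0\quad\text{almost surely.}$$

This follows at once from Theorems 2 and 3 below: multiply the numerator and denominator of (2) by $e^{nb}$, with the $b$ supplied by Theorem 3.

### 3.1 Using Assumption (A1) for the Denominator

**Theorem 2**

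*If (A1) holds at each $\phi_j$, then $e^{nb}\int R_n\,d\Pi\to\infty$ almost surely for every $b>0$.*

**Proof:** Let $B$ be the set of parameters with $k=k_0$ and

$$w_j>e^{-b/2}v_j,\qquad D(f_{\phi_j},f_{\theta_j})<b/2,\qquad j=1,\ldots,k_0.$$

The conditions on the weights define a neighborhood of $v$ in the simplex, so $\Pi(B)>0$ by (A1) and independence.

Convexity of $t\log t$ gives the log-sum inequality,
$$\Big(\sum_j s_j\Big)\log\frac{\sum_j s_j}{\sum_j t_j}\le\sum_j s_j\log\frac{s_j}{t_j}\qquad(s_j,t_j\ge0).$$
Take $s_j=v_jf_{\phi_j}(x)$ and $t_j=w_jf_{\theta_j}(x)$ and integrate over $x$. On $B$ we obtain

$$D(p_0,p)\le\sum_j v_j\Big\{\log\frac{v_j}{w_j}+D(f_{\phi_j},f_{\theta_j})\Big\}<b.$$

At each point of $B$, the strong law gives $n^{-1}\log R_n\to-D(p_0,p)>-b$ almost surely, and so $e^{nb}R_n\to\infty$. By Fubini's theorem, for almost every sample this divergence holds at $\Pi$-almost every point of $B$. Fatou's lemma finishes the proof. □

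### 3.2 Using Assumption (A2) for the Numerator

**Theorem 3**

*If (A2) holds, then for every $\varepsilon>0$ there is $b>0$ such that $e^{nb}\int_{A_\varepsilon}R_n\,d\Pi\to0$ almost surely.*

The proof rests on the following envelope for the likelihood.

**Lemma 1**

*Let $G$ be an upper $\delta$-bracketing of $\Theta_n$ with $I$ members. There is a function $M_n(x_1,\ldots,x_n)\ge0$ with*

$$\int M_n\le I^K(n+1)^K(1+\delta)^n \tag{3}$$

*such that every mixture (1) with all $\theta_j\in\Theta_n$ satisfies $\prod_{i=1}^n p(x_i)\le M_n(x_1,\ldots,x_n)$ almost everywhere.*

**Proof:** Group the label vectors $z\in\{1,\ldots,K\}^n$ into classes according to how many times each label occurs, and let $C(z)$ be the size of the class of $z$. Then $\sum_z1/C(z)$ is the number of classes, which is at most $(n+1)^K$.

Adding zero weights if $k<K$, we have $p\le\sum_{j=1}^Kw_jg_j$ almost everywhere for some $(g_1,\ldots,g_K)\in G^K$. The products $w_{z_1}\cdots w_{z_n}$ sum to one and are constant on each class, so each is at most $1/C(z)$. Multiplying out gives

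$$\prod_{i=1}^n p(x_i)\le\sum_z\prod_{i=1}^n w_{z_i}g_{z_i}(x_i)\le\sum_z\frac1{C(z)}\prod_{i=1}^n g_{z_i}(x_i).$$

The last expression does not involve the weights, and its integral is at most $(n+1)^K(1+\delta)^n$. Let $M_n$ be its sum over all $I^K$ choices of $(g_1,\ldots,g_K)$. □

**Proof of Theorem 3:** Put $a=\varepsilon^2/6$, and choose sets and constants from (A2) with $Kc+\delta<a$. For large $n$, take $M_n$ from Lemma 1 with $I\le e^{nc}$. Let $\Omega_n$ be the set of mixture parameters with all $\theta_j\in\Theta_n$, and define

$$L_n=\frac{M_n(X_1,\ldots,X_n)}{\prod_{i=1}^n p_0(X_i)},\qquad T_n=\int_{A_\varepsilon}R_n^{1/2}\,d\Pi,\qquad U_n=\int_{\Omega_n^c}R_n\,d\Pi.$$

At each point of $\Omega_n$ we have $R_n\le L_n$ almost surely, and hence $R_n\le L_n^{1/2}R_n^{1/2}$. By Fubini's theorem, almost surely

$$\int_{A_\varepsilon}R_n\,d\Pi\le L_n^{1/2}T_n+U_n. \tag{4}$$

Now use in turn (3), the identity $ER_n^{1/2}=\{1-d(p,p_0)^2/2\}^n$, and the bound $ER_n\le1$. For large $n$ they give

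$$\begin{aligned}
EL_n&\le(n+1)^Ke^{n(Kc+\delta)}\le e^{na},\\
ET_n&\le e^{-n\varepsilon^2/2}=e^{-3na},\\
EU_n&\le\Pi(\Omega_n^c)\le K\pi(\Theta_n^c)\le Kc_1e^{-nc_2}.
\end{aligned}$$

The non-negative variables $e^{-2na}L_n$, $e^{2na}T_n$ and $e^{nc_2/2}U_n$ therefore have summable expectations, so they tend to zero almost surely. The right side of (4) is thus $o(e^{-na})+o(e^{-nc_2/2})$, and we may take $b=\min(a,c_2/2)$. □

This completes the proof of Theorem 1.

## 4 Example: Normal Mixture Model

Let $f_\theta$ be the normal density with $\theta=(\mu,\sigma)$. Suppose that $\pi$ is positive and that $V=|\mu|+\sigma+\sigma^{-1}$ has a finite prior moment of some order $s>0$. We check the two assumptions as an illustration; for this particular kernel, Bariletto *et al.* (2025) give an argument that needs no tail condition.

Assumption (A1) holds at every $\phi=(\mu_0,\sigma_0)$, since

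$$D(f_\phi,f_\theta)=\log\frac{\sigma}{\sigma_0}+\frac{\sigma_0^2+(\mu-\mu_0)^2}{2\sigma^2}-\frac12$$

is continuous in $\theta$ and vanishes at $\phi$.

For (A2), take $\delta=\varepsilon^2/16$, $c=\varepsilon^2/5$, $r_n=e^{nc/5}$ and $\Theta_n=\{V\le r_n\}$. Markov's inequality gives (i) with $c_2=sc/5$.

For (ii), fix $h>0$ with $(1+2h)e^{h/4}\le1+\delta$, and consider the lattice $(h/r_n)\mathbb Z^2$. If $(\mu,\sigma)\in\Theta_n$, the spacing is at most $h\sigma$, so there is a lattice point $(\nu,\tau)$ with

$$|\nu|\le r_n,\qquad|\nu-\mu|\le h\sigma,\qquad(1+h)\sigma\le\tau\le(1+2h)\sigma.$$

Completing the square and using $\tau^2-\sigma^2\ge2h\sigma^2$, we find

$$\sup_x\frac{f_{(\mu,\sigma)}(x)}{f_{(\nu,\tau)}(x)}=\frac\tau\sigma\exp\Big\{\frac{(\mu-\nu)^2}{2(\tau^2-\sigma^2)}\Big\}\le(1+2h)e^{h/4}\le1+\delta.$$

The functions $(1+\delta)f_{(\nu,\tau)}$, over lattice points with $|\nu|\le r_n$ and $0<\tau\le(1+2h)r_n$, thus form an upper $\delta$-bracketing of $\Theta_n$. Their number is $O(r_n^4)=o(e^{nc})$, which proves (ii). Theorem 1 therefore applies at every normal mixture with at most $K$ components.

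## REFERENCES

Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability, arXiv:2504.11360.

Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency, arXiv:2510.18126.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support, arXiv:2612.37389.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems, *Annals of Statistics*, **27**, 536–561.

Chambaz, A., Garivier, A. and Gassiat, E. (2009). A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification, *Journal of Statistical Planning and Inference*, **139**, 962–977.

Cheng, R. C. H. and Sahu, S. K. (2002). On strong consistency of posterior distributions in finite mixture models with unknown number of components, manuscript, University of Southampton.

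Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions, *IMS Collections*, **3**, 170–186.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation, *Annals of Statistics*, **27**, 143–158.

Kontkanen, P., Myllymäki, P., Buntine, W., Rissanen, J. and Tirri, H. (2005). An MDL framework for data clustering, in *Advances in Minimum Description Length: Theory and Applications* (eds P. Grünwald, I. J. Myung and M. Pitt). Cambridge, MA: MIT Press.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components, *Dependence Modeling*, **11**, 20220150.

Schwartz, L. (1965). On Bayes procedures, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **4**, 10–26.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages, *Problems of Information Transmission*, **23**, 175–186.

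Walker, S. (2004). New approaches to Bayesian consistency, *Annals of Statistics*, **32**, 2028–2043.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency, *Journal of the Royal Statistical Society*, B, **63**, 811–821.
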